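# THE CONVERGENCE CURVE OF GMRES WITH A SINGULAR PRECONDITIONER FOR THE SIDEWAYS HEAT EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sideways heat equation with a variable coefficient can be solved by GMRES, preconditioned by a low-rank solver for a constant coefficient. This paper determines what is lost when that constant is slightly too large. The setting is one space dimension, a piecewise $C^1$ coefficient, and a solution that starts like a power of $t$. Let the constant underestimate the thermal thickness of the slab by the fraction $1/N$. For exact data and in the limit of infinite rank, the residual after $k$ steps is $\exp(-N\Lambda(k/N)+o(N))$ as $N\to\infty$, uniformly in $k$, where $\Lambda$ is an elementary function. The iteration stalls at the level $(\frac12e^{-\pi/2}+o(1))^N$, having gained about $0.98N$ digits. In the same setting, every Krylov approximation with an exponentially small residual has an exponentially large error, and the sharp relation between the two exponents is found. For $k$ proportional to $N$, the curve and the growth of the GMRES error persist at finite rank $m$ and noise level $\delta$, provided that $\sqrt m$ and $\log(1/\delta)$ exceed a sufficiently large multiple of $N$.

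## 1. Introduction

The sideways heat equation is the ill-posed problem of finding $f(t)=u(0,t)$ from

$$
(\alpha(x)u_x)_x=u_t,\qquad u(x,0)=0,\qquad u_x(1,t)=0,\qquad u(1,t)=g(t), \tag{1.1}
$$

where $0<x<1$ and $0<t<T$. We write it as $Kf=g$ in $L^2(0,T)$. The coefficient $\alpha$ is positive and $C^1$ on the closure of each of finitely many layers.

Eldén and Simoncini [5, Section 6.2] solve this equation by GMRES with a singular right preconditioner $M_m^\dagger$, the rank-$m$ truncated SVD inverse of the operator $K_0$ belonging to a constant coefficient $\alpha_0$. A two-dimensional version is developed in [12]. The analysis in [5] bounds the residual in terms of the GMRES residual for a nonsingular diagonal block of $KM_m^\dagger$. It does not relate the latter to the differential equation.

In this paper we ask how much accuracy a given $\alpha_0$ can deliver, and in how many steps. The answer depends on the *thermal thicknesses* $\ell$ and $\ell_0$ of the two slabs:

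$$
\ell=\int_0^1\frac{dx}{\sqrt{\alpha(x)}},\qquad \ell_0=\frac1{\sqrt{\alpha_0}},\qquad \epsilon=\ell-\ell_0,\qquad N=\frac{\ell}{\epsilon}.
$$

In [5] the constant is the mean of $\alpha$. By Jensen's inequality this choice gives $\epsilon>0$ for every nonconstant $\alpha$. We assume throughout that $f\in L^2(0,T)$ and

$$
2\le N<\infty,\qquad \lim_{t\downarrow0}t^{-\nu}f(t)=A\ne0\quad\text{for some }\nu\ge0. \tag{1.2}
$$

Asymptotic statements refer to $N\to\infty$, that is $\alpha_0\downarrow\ell^{-2}$, with $\alpha$, $T$ and $f$ fixed. Put

$$
\Lambda(\kappa)=\int_1^{1+\kappa}\log\frac{u^2+1}{u^2-1}\,du,\qquad \Lambda_\infty=\Lambda(\infty)=\frac\pi2+\log2 .
$$

For exact data and in the limit $m\to\infty$ we prove the following.

- The $k$th residual has norm $\exp(-N\Lambda(k/N)+o(N))$, uniformly in $k$. For each $N$ it has a positive limit as $k\to\infty$ (Theorem 3.6).
- No Krylov approximation has error smaller than $cN^{-2\nu-1}$. Among those with residual at most $e^{-\lambda N}$, $0<\lambda<\Lambda_\infty$, the least error is $e^{(\Theta(\lambda)+o(1))N}$, with an explicit $\Theta(\lambda)>0$. If $k/N\to\infty$, the GMRES error is at least $(\frac12e^{\pi/2}-o(1))^N$ (Theorem 4.2).

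Theorem 5.1 transfers the residual curve and the growth of the GMRES error to sufficiently large finite rank and sufficiently small noise.

GMRES is known to be a regularization method if it terminates for exact data [3]. Its failure on the unpreconditioned inverse heat problem is documented in [9], and is compared in [7] with the behavior of shift matrices. Abstract conditions for a solution to lie in the closed Krylov space are given in [4]. Convolution kernels whose powers are incomplete are studied in [8, 10], and the use of Müntz's theorem for such questions is not new. These works do not give the level of stagnation, the curve leading to it, or the error along the way. Asymptotic convergence curves for conjugate gradients were derived from the eigenvalue distribution in [1]. That approach is unavailable here, since the limiting operator has spectrum $\{0\}$.

We reduce the problem to an extremal problem for weighted polynomials $z^Nq(z)$, cf. [11], which is solved by classical Müntz techniques [2]. The main step is the reduction, in which a polynomial of arbitrary degree must be controlled by a residual that is known only on a finite time interval.

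Section 2 describes the preconditioned operator. Residuals are treated in Section 3, errors in Section 4, and finite rank and noise in Section 5. Section 6 evaluates the formulas for layered slabs.

**1.1. Notation.** The norms of $L^2(0,T)$ and $L^2(0,\infty)$ are $\|\cdot\|$ and $\|\cdot\|_+$. Functions on $(0,T)$ are extended by zero, except that $g=Kf$ is regarded as a function on the half-line. The Laplace transform of $u$ is $\hat u$, and $\Sigma$ is the closed sector $|\arg w|\le\pi/4$. The set of polynomials with $p(0)=1$ is $\mathbb P$, and $\mathbb P_k$ consists of those of degree at most $k$. Positive constants $C,c$ may depend on $\alpha,T,f$ and on auxiliary parameters such as $\eta,\kappa$, but not on $N,k,m$ or the polynomial.

If $u$ vanishes on $(0,t_1)$, $t_1\ge0$, then

$$
|\hat u(s)|\le(2\operatorname{Re}s)^{-1/2}e^{-t_1\operatorname{Re}s}\|u\|_+ . \tag{1.3}
$$

A causal convolution $S$ whose symbol $\psi$ is bounded in $\operatorname{Re}s>0$ acts on both spaces. By Plancherel's theorem,

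$$
\|Su\|\le e^{\gamma T}\sup_{\operatorname{Re}s=\gamma}|\psi(s)|\,\|u\|,\qquad\gamma>0. \tag{1.4}
$$

## 2. The preconditioned operator

**2.1. The symbol.** Let $y$ solve $(\alpha y')'=sy$ with $y(1)=1$, $y'(1)=0$, and put $\varphi(s)=y(0)$. Then $K$ has symbol $1/\varphi(s)$, and $K_0$ has symbol $1/\cosh(\ell_0\sqrt s)$. Let $R$ be the convolution with symbol $\rho(s)=\cosh(\ell_0\sqrt s)/\varphi(s)$, so that $K=RK_0=K_0R$. We need a standard Liouville–Green estimate.

**Lemma 2.1.** *There are constants $c_\alpha,C_0>0$, independent of $N$, and functions $E_0,E$ holomorphic in $\operatorname{Re}w>0$, such that*

$$
\varphi(w^2)=c_\alpha e^{\ell w+E_0(w)},\qquad \rho(w^2)=\frac{e^{-\epsilon w-E(w)}}{2c_\alpha},\qquad |E_0(w)|+|E(w)|\le\frac{C_0}{1+|w|}\quad(w\in\Sigma).
$$

*Proof.* Let a dot denote differentiation with respect to $\tau=\int_x^1\alpha^{-1/2}$, and put $y_\pm=\frac12e^{-w\tau}(y\pm\dot y/w)$. In each layer, with $\beta=\dot\alpha/(4\alpha)$,

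$$
\dot y_+=-\beta(y_+-y_-),\qquad \dot y_-=-2wy_-+\beta(y_+-y_-).
$$

The initial values are $\frac12$, and $y_++y_-$ and $\sqrt\alpha\,(y_+-y_-)$ are continuous at interfaces. By Gronwall's lemma, $y_\pm$ are bounded uniformly for $w\in\Sigma$. In a layer beginning at $\tau_j$, the second equation then gives $|y_-|\le C(e^{-2(\tau-\tau_j)\operatorname{Re}w}+|w|^{-1})$.

Thus the integral of $|y_-|$ over the layer and its terminal value are both $O(1/|w|)$. Up to such errors, each layer and each interface multiplies $y_+$ by a positive constant. Hence $e^{-\ell w}\varphi(w^2)=c_\alpha+O(1/|w|)$.

If $\varphi(s)=0$, then $s\int|y|^2=-\int\alpha|y'|^2$, so $s<0$. We may therefore take the logarithm that is real for $w>0$, which gives $E_0$. Finally $E=E_0-\log(1+e^{-2\ell_0w})$, and $\ell_0\ge\ell/2$. □

Scaling the preconditioner does not change the iterates. From now on $K_0$ is scaled so that

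$$
\rho(w^2)=e^{-\epsilon w-E(w)}.
$$

In particular $R$ has norm at most $e^{C_0}$ on both spaces.

Let $P_m$ and $Q_m$ be the orthogonal projections onto the first $m$ left and right singular vectors of $K_0$. Then

$$
KM_m^\dagger=RP_m,\qquad M_m^\dagger K=Q_mR .
$$

By Titchmarsh's convolution theorem $K_0$ is injective with dense range, so both projections tend strongly to $I$. For exact data and zero initial guess, the Krylov approximations in the limit $m\to\infty$ are therefore $f-p(R)f$, $p\in\mathbb P$. They have

$$
\text{error } p(R)f,\qquad \text{residual } p(R)g .
$$

The GMRES iterate $f_k$ corresponds to the polynomial attaining

$$
\|r_k\|=\min_{p\in\mathbb P_k}\|p(R)g\|.
$$

The vectors $R^ng$ are linearly independent (Proposition 3.4), so $f_k$ is the limit of the rank-$m$ iterates.

**2.2. The region filled by the symbol.** The values of $e^{-\epsilon w}$, $w\in\Sigma$, together with $0$, form the heart-shaped set

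$$
\mathcal H=\{z:\ |z|\le e^{-|\arg z|}\},\qquad \partial\mathcal H=\{e^{-(1\pm i)\xi}:\ 0\le\xi\le\pi\}.
$$

It contains the disk $|z|\le e^{-\pi}$. Define a probability measure $\omega$ on $[0,\pi]$ by

$$
\omega([0,\xi(y)])=\frac2\pi\arctan y^2,\qquad \xi(y)=2\sqrt2\int_0^y\frac{dv}{1+v^4},\qquad 0\le y\le\infty .
$$

**Lemma 2.2.** *The measure $\omega$ is the distribution of $\log(1/|z|)$ under the harmonic measure of $\mathcal H$ at $0$, and $\int\xi\,d\omega(\xi)=\Lambda_\infty$.*

*Proof.* For $X\in\Sigma$ put

$$
Z(X)=\frac{1-X}{1+X}\,e^{-2\arctan X}.
$$

Since $Z'/Z=-4/(1-X^4)$, we have $Z(ye^{\pm i\pi/4})=e^{-(1\pm i)\xi(y)}$. Thus $Z$ maps $\partial\Sigma\cup\{\infty\}$ bijectively onto $\partial\mathcal H$, and is conformal by the argument principle. Also $Z(1)=0$. The first assertion follows from the Poisson kernel in the variable $X^2$.

The function $\log|Z(X)(1+X^2)/(1-X^2)|$ is bounded and harmonic. Its boundary values are $-\xi$, and its value at $X=1$ is $-\pi/2-\log2$. □

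## 3. Residual estimates

**3.1. An extremal problem.** Put $x_n=N+n$ and

$$
\Pi_k=\prod_{n=1}^k\frac{x_n^2-N^2}{x_n^2+N^2}.
$$

The integrand defining $\Lambda$ is positive and decreasing. Comparing sum and integral, we get, uniformly in $k$,

$$
0\le \log\Pi_k+N\Lambda(k/N)\le N\Lambda(1/N)=O(\log N). \tag{3.1}
$$

The next proof adapts the contour integral for Müntz–Legendre polynomials [2].

**Lemma 3.1.** *For all $k\ge0$,*

$$
\frac{\Pi_k}{6N}\le\min_{q\in\mathbb P_k}\max_{z\in\mathcal H}|z|^N|q(z)|\le\frac4\pi\Pi_k .
$$

*Proof.* For $q=\sum q_nz^n$, the maximum is the supremum over $\Sigma$ of $|H|$, where $H(\zeta)=\sum q_ne^{-x_n\zeta}$. Consider

$$
\frac1{2\pi i}\int_{\partial\Sigma}\frac{e^{-x\zeta}}{x^2-N^2}\prod_{n=1}^k\frac{x^2+x_n^2}{x^2-x_n^2}\,dx,\qquad\zeta\in\Sigma .
$$

We have $|e^{-x\zeta}|\le1$ for $x\in\Sigma$, and the product has modulus one on $\partial\Sigma$. So the integral has modulus at most $2/(\pi N)$. By the residue theorem it is a combination of the $e^{-x_n\zeta}$, in which the coefficient of $e^{-N\zeta}$ has modulus $1/(2N\Pi_k)$. This proves the upper bound.

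Conversely, let $q_0=1$ and $|H|\le\mu$ on $\Sigma$. The maximum principle for $q$ in $|z|\le e^{-\pi}$ gives $|H(\zeta)|\le\mu e^{-N(\operatorname{Re}\zeta-\pi)}$ when $\operatorname{Re}\zeta\ge\pi$. Hence the integral of $|H|$ along either boundary ray is at most $\sqrt2(\pi+1)\mu\le6\mu$.

If $x$ lies on a boundary ray and $\zeta$ runs along the same ray, then $|e^{x\zeta}|=1$. Therefore

$$
\Psi(x)=\sum_{n=0}^k\frac{q_n}{x_n-x}=\int H(\zeta)e^{x\zeta}d\zeta
$$

is bounded by $6\mu$ on $\partial\Sigma$. The function $\Psi(x)\prod_{n=0}^k(x_n^2-x^2)/(x_n^2+x^2)$ is holomorphic in $\Sigma$, vanishes at infinity, and equals $\Pi_k/N$ at $x=N$. The maximum principle gives $\Pi_k/N\le6\mu$. □

Upper bounds pass easily from $\mathcal H$ to the operator.

**Lemma 3.2.** *Fix $\eta>0$. For any polynomial $q$, the polynomial $p(z)=q(e^{-\eta}z)$ satisfies*

$$
\|p(R)f\|\le C\max_{\mathcal H}|q|,\qquad \|p(R)g\|\le Ce^{2\eta N}\max_{\mathcal H}|z|^N|q(z)|.
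$$

*Proof.* Choose $\gamma$, independent of $N$, so that $|E(w)|\le\eta/2$ when $\operatorname{Re}w^2=\gamma$. For such $w$ we have $\epsilon w+E(w)+\eta\in\Sigma$. Hence $z=e^{-\eta}\rho(w^2)$ lies in $\mathcal H$, and $|\varphi(w^2)|^{-1}\le Ce^{2\eta N}|z|^N$. Apply (1.4) to the symbols $p(\rho)$ and $p(\rho)/\varphi$. □

**3.2. Recovering the polynomial from a finite time interval.** We first invert the symbol. Fix $\eta>0$ and suppose that $\eta^2>32C_0\epsilon$. If $\zeta\in\eta/2+\Sigma$ and $|d|\le\eta/8$, then $\zeta-d\in\eta/4+\Sigma$ and

$$
|E((\zeta-d)/\epsilon)|\le4C_0\epsilon/\eta<\eta/8 .
$$

By Rouché's theorem, the equation $d=E((\zeta-d)/\epsilon)$ has exactly one root $d(\zeta)$ in this disk. The root is holomorphic in $\zeta$, and $N|d|\le C$. With $s(\zeta)=(\zeta-d)^2/\epsilon^2$ we obtain

$$
\rho(s(\zeta))=e^{-\zeta},\qquad \operatorname{Re}s(\zeta)\ge\Big(\frac{\eta}{4\epsilon}\Big)^2=cN^2,\qquad |\varphi(s(\zeta))|\le Ce^{N\operatorname{Re}\zeta}. \tag{3.2}
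$$

Let $D=\{\zeta\in\eta/2+\Sigma:\ |\operatorname{Im}\zeta|\le2\pi\}$. On $D$ we have $\tan|\arg(\zeta-d)|\le(16\pi+\eta)/(16\pi+3\eta)$, so $s(\zeta)$ stays in a sector $|\arg s|\le\theta_0<\pi/2$. In such a sector (1.2) implies $\hat f(s)\sim A\Gamma(\nu+1)s^{-\nu-1}$ as $s\to\infty$ (Watson's lemma). Thus, if $\eta/\epsilon$ is large enough,

$$
|\hat f(s(\zeta))|^{-1}\le CN^{2\nu+2}e^{\operatorname{Re}\zeta},\qquad\zeta\in D. \tag{3.3}
$$

We call $\eta$ *admissible* when both requirements on $\eta$ and $\epsilon$ are met. Every fixed $\eta$ is admissible for all large $N$. One sufficiently large fixed $\eta$ is admissible for all $N\ge2$.

Now let $(b,a)$ be either $(f,0)$ or $(g,N)$. For a polynomial $p$, let $h$ be the restriction of $p(R)b$ to $(0,T)$, and define

$$
F(\zeta)=\hat h(s(\zeta))\big/\hat b(s(\zeta)),\qquad\zeta\in D.
$$

The difference $p(R)b-h$ vanishes on $(0,T)$. Hence (1.3), (3.2) and (3.3) give

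$$
|F(\zeta)|\le CN^{2\nu+1}e^{(a+1)\operatorname{Re}\zeta}\|h\|, \tag{3.4}
$$

$$
|F(\zeta)-p(e^{-\zeta})|\le CN^{2\nu+1}e^{(a+1)\operatorname{Re}\zeta-T\operatorname{Re}s(\zeta)}\|p(R)b\|_+ . \tag{3.5}
$$

GMRES gives no control of the norm in (3.5). Nevertheless $F$ inherits the periodicity of $p(e^{-\zeta})$, up to an error that involves only $\|h\|$.

**Lemma 3.3.** *Let $\eta$ be admissible, $v_0=\pi+\eta/2$, and $J(v)=F(v+i\pi)-F(v-i\pi)$. For $v\in v_0+\Sigma$ with $|\operatorname{Im}v|\le\pi$,*

$$
|J(v)|\le CN^{4\nu+2}\|h\|\exp\Big(2(a+1)\operatorname{Re}v-\frac T{\epsilon^2}\operatorname{Re}\big[(v-v_0)^2\big]\Big).
$$

*Proof.* The points $s_\pm=s(v\pm i\pi)$ are defined for all $v\in v_0+\Sigma$. Put

$$
W(v)=\hat h(s_+)\hat b(s_-)-\hat h(s_-)\hat b(s_+).
$$

By (1.3), $|W|\le CN^{-2}\|h\|$ in the whole sector. Since $\rho(s_+)=\rho(s_-)$, replacing $\hat h$ by $\hat h-p(\rho)\hat b$ does not change $W$. Applying (1.3) with $t_1=T$, we find, for real $v$,

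$$
\limsup_{v\to\infty}v^{-2}\log|W(v)|\le-T/\epsilon^2 .
$$

Let $0<\beta<T/\epsilon^2$. The function $e^{\beta\mu}W(v_0+\sqrt\mu)$ is of exponential type in $\operatorname{Re}\mu\ge0$, and is bounded on the imaginary axis and the positive real axis. By the Phragmén–Lindelöf theorem it is bounded in each quadrant, and hence by its supremum on the imaginary axis. Letting $\beta\uparrow T/\epsilon^2$ gives

$$
|W(v)|\le CN^{-2}\|h\|\exp\big(-T\epsilon^{-2}\operatorname{Re}[(v-v_0)^2]\big).
$$

Now use $J=W/(\hat b(s_+)\hat b(s_-))$ with (3.2) and (3.3). □

**Proposition 3.4.** *For all $N\ge2$ and all polynomials $p=\sum p_nz^n$,*

$$
|p_n|\le e^{C(N+n+n^2/N^2)}\|p(R)g\|,\qquad |p_0|\le CN^{2\nu+1}\|p(R)f\| .
$$

*Proof.* Take an $\eta$ that is admissible for all $N$, and put $v_1=v_0+\eta/4$. Let

$$
I_n(v)=\frac1{2\pi i}\int_{v-i\pi}^{v+i\pi}F(\zeta)e^{n\zeta}d\zeta .
$$

By (3.5), $I_n(v)\to p_n$ as $v\to\infty$. Integrating $I_n'$, we get

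$$
p_n=I_n(v_1)+\frac{(-1)^n}{2\pi i}\int_{v_1}^\infty e^{nv}J(v)\,dv .
$$

By (3.4), the first term is at most $CN^{2\nu+1}e^{(a+n+1)v_1}\|h\|$. Put $j=n+2a+2$. By Lemma 3.3 and completion of the square, the second term is at most $CN^{4\nu+2}\exp(jv_0+\epsilon^2j^2/(4T))\|h\|$. With $a=N$ this proves the first estimate.

For $a=n=0$ the second term is at most $CN^{4\nu+2}e^{-cN^2}\|h\|$, because $v_1>v_0$. This proves the second estimate. □

To obtain sharp exponents for polynomials of arbitrary degree, we correct $F$ to an exactly periodic function.

**Lemma 3.5.** *Fix $0<\eta\le1$, and put $F^*(\xi)=\max_\pm|F(\eta+(1\pm i)\xi)|$. For all large $N$ and all $p\in\mathbb P$,*

$$
\int_0^\pi\log\big(F^*(\xi)+e^{-cN^2}\|h\|\big)\,d\omega(\xi)\ge0 .
$$

*Proof.* Again let $v_1=v_0+\eta/4$. If $v\ge v_1$ and $|v'-v|\le\eta/16$, then $\operatorname{Re}[(v'-v_0)^2]\ge\frac12(v-v_0)^2$. Lemma 3.3 and Cauchy's estimate give, for large $N$,

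$$
|J(v)|+|J'(v)|\le e^{-cN^2v}\|h\|,\qquad v\ge v_1 . \tag{3.6}
$$

For $\zeta\in\eta+\Sigma$ with $|\operatorname{Im}\zeta|<\pi$, put

$$
G(\zeta)=\frac1{2\pi i}\int_{v_1}^\infty\frac{J(v)\,dv}{1+e^{\zeta-v}} .
$$

The kernel is bounded away from its simple poles $v=\zeta\pm i\pi$, and these stay at distance at least $\eta/(4\sqrt2)$ from the endpoint $v_1$. By (3.6), $G$ therefore extends continuously to $\operatorname{Im}\zeta=\pm\pi$, with $|G|\le e^{-cN^2}\|h\|$. The Plemelj formula gives $G(v+i\pi)-G(v-i\pi)=-J(v)$.

Consequently $\tilde p(z)=(F+G)(\eta-\log z)$ has no jump across the negative axis. It is continuous on $\mathcal H\setminus\{0\}$ and holomorphic in the interior. By (3.5) it is bounded near $0$, and it tends to $1$ as $z\downarrow0$. So the singularity is removable and $\tilde p(0)=1$. The assertion follows from the subharmonicity of $\log|\tilde p|$ and Lemma 2.2. □

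**3.3. The convergence curve.**

**Theorem 3.6.** *Assume (1.2). For every $N$ the limit $r_\infty=\lim_k\|r_k\|$ is positive. Moreover,*

$$
\lim_{N\to\infty}\ \sup_{k\ge0}\Big|\frac1N\log\|r_k\|+\Lambda\Big(\frac kN\Big)\Big|=0 .
$$

*In particular $r_\infty^{1/N}\to\frac12e^{-\pi/2}=0.1039\ldots$*

*Proof.* Positivity is the case $n=0$ of Proposition 3.4. Fix $0<\eta\le1$ and $0<\kappa<\infty$. Lemmas 3.1 and 3.2 give

$$
\|r_k\|\le Ce^{2\eta N}\Pi_k\qquad\text{for all }k. \tag{3.7}
$$

Let $k\le\kappa N$, and let $p$ be the GMRES polynomial. Proposition 3.4 gives $\|p(R)g\|_+\le e^{CN}\|r_k\|$. For large $N$ this factor is outweighed by $e^{-T\operatorname{Re}s}\le e^{-cN^2}$ in (3.5). Together with (3.4) we obtain

$$
|z|^N|p(e^{-\eta}z)|\le CN^{2\nu+1}e^{\eta N}\|r_k\|,\qquad z\in\partial\mathcal H .
$$

The left side is subharmonic, so the bound holds on $\mathcal H$. By Lemma 3.1,

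$$
\|r_k\|\ge cN^{-2\nu-2}e^{-\eta N}\Pi_k\qquad\text{for }k\le\kappa N. \tag{3.8}
$$

For arbitrary $k$, insert (3.4) with $b=g$ into Lemma 3.5. By Lemma 2.2,

$$
\log\|r_k\|\ge-(N+1)(\Lambda_\infty+\eta)-C\log N. \tag{3.9}
$$

Use (3.9) for $k>\kappa N$. By (3.1) and (3.7)–(3.9), the upper limit of the supremum in the theorem is at most $2\eta+\Lambda_\infty-\Lambda(\kappa)$. Let $\eta\to0$ and $\kappa\to\infty$. □

The constant $\frac12e^{-\pi/2}$ is the conformal radius of $\mathcal H$ at the origin.

The restriction $N\ge2$ served only to make constants uniform. The positivity proof applies to each fixed $N\ge1$, including $K_0=I$. Thus unpreconditioned GMRES stagnates for every $f$ with the initial behavior in (1.2).

Some assumption on $f$ is necessary. By (1.4), $R$ is quasinilpotent on $L^2(0,T)$, and by Titchmarsh's theorem its range is dense. If $f=(R+\theta I)u$ with $\theta>0$, the Taylor polynomials $p$ of $\theta/(\theta+z)$ give $p(R)f\to\theta u$. So each of the open sets $\{f:\inf_{p\in\mathbb P}\|p(R)f\|<1/j\}$ is dense. By Baire's theorem, for fixed $N$ we have $r_\infty=0$ on a dense $G_\delta$ set of $f$.

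## 4. Error estimates

The function

$$
\mathcal M(u)=\int_0^\pi\min(u,\xi)\,d\omega(\xi)
$$

increases strictly from $0$ to $\Lambda_\infty$ on $[0,\pi]$, and $\mathcal M(u)<u$ for $u>0$. Define

$$
\Theta(\lambda)=\mathcal M^{-1}(\lambda)-\lambda,\qquad0<\lambda\le\Lambda_\infty .
$$

Then $\Theta$ is positive and continuous, and $\Theta(\Lambda_\infty)=\pi/2-\log2$. Since $\omega([0,u])\sim u^2/(4\pi)$, we have $\Theta(\lambda)\sim\lambda^3/(12\pi)$ as $\lambda\to0$.

The next lemma includes a perturbation $\tilde h$ of the error, for use in Section 5.

**Lemma 4.1.** *Let $0<\lambda\le\Lambda_\infty$. Along a sequence $N\to\infty$, let $h=p(R)f$ on $(0,T)$, with $p\in\mathbb P$, and let $\tilde h\in L^2(0,T)$. Suppose that*

$$
\|Kh\|\le e^{-\lambda N+o(N)},\qquad\|h\|\le e^{O(N)},\qquad\|K(h-\tilde h)\|\le e^{-5N}.
$$

*Then $\liminf N^{-1}\log\|\tilde h\|\ge\Theta(\lambda)$.*

*Proof.* Suppose that $\|\tilde h\|\le e^{\theta N}$ along a subsequence, where $\theta>0$. Fix $0<\eta\le1$, and let $s=s(\eta+(1\pm i)\xi)$ with $0\le\xi\le\pi$. For $u\in L^2(0,T)$, split $Ku$ at $t=T$ and use (1.3) and (3.2). This gives

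$$
|\hat u(s)|\le Ce^{N(\eta+\xi)}\big(\|Ku\|+e^{-cN^2}\|u\|\big).
$$

With $u=h$ we get $|\hat h(s)|\le e^{N(\eta+\xi-\lambda)+o(N)}$. With $u=h-\tilde h$ we get $|\hat h(s)|\le Ce^{\theta N}$, since $\eta+\xi<5$. Hence, for $b=f$ and uniformly in $\xi$,

$$
F^*(\xi)\le\exp\big(N\min(\theta,\ \eta+\xi-\lambda)+o(N)\big).
$$

Apply Lemma 3.5, and let $N\to\infty$ and then $\eta\to0$. We obtain $\int\min(\theta,\xi-\lambda)\,d\omega\ge0$. This says that $\mathcal M(\theta+\lambda)\ge\lambda$, so $\theta\ge\Theta(\lambda)$. □

**Theorem 4.2.** *Assume (1.2).*

*i) For every $p\in\mathbb P$ we have $\|p(R)f\|\ge cN^{-2\nu-1}$. For $f(t)=t^\nu$ the infimum over $p$ is $N^{-2\nu-1+o(1)}$.*

*ii) For $0<\lambda<\Lambda_\infty$,*

$$
\inf\big\{\|p(R)f\|:\ p\in\mathbb P,\ \|p(R)g\|\le e^{-\lambda N}\big\}=e^{(\Theta(\lambda)+o(1))N}.
$$

*iii) If $N\to\infty$ and $k/N\to\kappa\in(0,\infty]$, then*

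$$
\liminf\frac1N\log\|f-f_k\|\ge\Theta(\Lambda(\kappa))>0 .
$$

*Proof.* i) The lower bound is in Proposition 3.4. For the upper bound take $p=(1-z)^j$ with $j\ge2\nu+2$. By causality we may continue $f$ as $t^\nu$ beyond $T$. On the line $\operatorname{Re}s=\gamma\ge1$,

$$
|1-\rho(s)|\le C\min(1,\epsilon|s|^{1/2})+C\gamma^{-1/2}.
$$

Plancherel's theorem on this line gives $\|p(R)f\|\le e^{\gamma T}C^j(N^{-2\nu-1}+\gamma^{-j/2})$. Choose $\gamma=\sqrt{\log N}$ and $j=\lceil(8\nu+4)\log N/\log\log N\rceil$.

ii), iii) If either lower bound failed, the errors would be at most $e^{O(N)}$ along an offending subsequence. Lemma 4.1 with $\tilde h=h$ then gives a contradiction. In iii) its residual hypothesis is supplied by Theorem 3.6.

It remains to prove the upper bound in ii). Take $\lambda<\lambda'<\Lambda_\infty$ and $0<5\eta<\lambda'-\lambda$. The continuous function

$$
\psi(z)=\min\big(\Theta(\lambda'),\ \log(1/|z|)-\lambda'\big),\qquad z\in\partial\mathcal H,
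$$

has mean zero with respect to harmonic measure at $0$. By the Walsh–Lebesgue theorem [6, Chapter II], real parts of polynomials are dense in the real continuous functions on a Jordan curve. Choose a polynomial $U$ with $|\operatorname{Re}U-\psi|<\eta$ on $\partial\mathcal H$. Then $|\operatorname{Re}U(0)|<\eta$.

A Taylor polynomial $q$ of $e^{U-U(0)}$ of high degree has $q(0)=1$ and $|q|\le e^{\psi+3\eta}$ on $\partial\mathcal H$. Hence, on $\mathcal H$,

$$
|q(z)|\le e^{\Theta(\lambda')+3\eta},\qquad|zq(z)|\le e^{-\lambda'+3\eta}.
$$

Lemma 3.2, applied to $q^{\lfloor N\rfloor}$, gives an approximation with residual at most $Ce^{(-\lambda'+5\eta)N}$ and error at most $Ce^{(\Theta(\lambda')+3\eta)N}$. It meets the constraint for large $N$. Let $\lambda'\downarrow\lambda$. □

The growth of the error occurs with exact data and in exact arithmetic. Since ii) concerns the whole Krylov space, it also applies to range restricted GMRES and to Tikhonov regularization of the projected problem, whenever they reach the stated residual.

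## 5. Finite rank and noisy data

Let $\|g^\delta-g\|\le\delta$, where $\delta=0$ is allowed. Denote by $\tilde f_k$ and $\tilde r_k$ the approximate solution and the residual after $k$ steps of GMRES with preconditioner $M_m^\dagger$ and data $g^\delta$.

**Theorem 5.1.** *Assume (1.2). There is a constant $C_1$, depending only on $\alpha,T,f$, such that*

$$
\min\{\sqrt m,\ \log(1/\delta)\}\ge C_1(N+k+k^2/N^2) \tag{5.1}
$$

*implies*

$$
\big|\,\|\tilde r_k\|-\|r_k\|\,\big|\le e^{-6N}\|r_k\| .
$$

*If (5.1) holds, $N\to\infty$ and $k/N\to\kappa\in(0,\infty)$, then*

$$
\frac1N\log\|\tilde r_k\|\to-\Lambda(\kappa),\qquad \liminf\frac1N\log\|f-\tilde f_k\|\ge\Theta(\Lambda(\kappa)).
$$

*Proof.* We first bound the singular values $\sigma_j$ of $K_0$. For $\|u\|\le1$, the Fourier transform of $K_0u$ on the half-line is at most $Ce^{-c\sqrt{|\tau|}}$ at frequency $\tau$. In the inversion formula, discard $|\tau|>m/(2eT)$. For the remaining $\tau$, replace $e^{i\tau t}$ by its Taylor polynomial of degree $m-1$, whose error on $(0,T)$ is at most $2^{-m}$. The resulting operator has rank at most $m$, so

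$$
\sigma_{m+1}\le Ce^{-c\sqrt m}.
$$

Let $B=RP_m$. Since $R^{n-1}g=K_0R^nf$,

$$
B^ng^\delta-R^ng=B(B^{n-1}g^\delta-R^{n-1}g)-R(I-P_m)K_0R^nf .
$$

By induction, $\|B^ng^\delta-R^ng\|\le C^{n+1}(\delta+\sigma_{m+1})$. For $p\in\mathbb P_k$, Proposition 3.4 now gives

$$
\|p(B)g^\delta-p(R)g\|\le e^{C(N+k+k^2/N^2)}(\delta+\sigma_{m+1})\|p(R)g\|\le e^{-6N}\|p(R)g\|, \tag{5.2}
$$

provided that $C_1\ge6$ is large enough. Minimizing over $p$ and using Theorem 3.6 proves the residual statements.

For the error, let $p$ be the polynomial with $\tilde r_k=p(B)g^\delta$. Put $h=p(R)f$ and $\tilde h=f-\tilde f_k$. By (5.2), $\|Kh\|\le2\|r_k\|$, and Proposition 3.4 then gives $\|h\|\le e^{O(N)}$. Since $K\tilde h=g-g^\delta+p(B)g^\delta$, we also have

$$
\|K(h-\tilde h)\|\le\delta+2e^{-6N}\|r_k\|\le e^{-5N}
$$

for large $N$. Lemma 4.1 applies. □

Theorem 5.1 has two consequences for exact data. First, fix $N$ and a tolerance below $r_\infty/2$. For large $m$, GMRES needs at least a constant times $m^{1/4}$ steps to reach it. The iteration count is therefore unbounded in the rank, however small the mismatch $\epsilon>0$ is.

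Second, stop the iteration when the residual first falls below $e^{-\lambda N}$, $0<\lambda<\Lambda_\infty$, as the discrepancy principle with that tolerance prescribes. If $m$ exceeds a sufficiently large multiple of $N^2$, depending on $\lambda$, this takes $(\Lambda^{-1}(\lambda)+o(1))N$ steps and returns an exponentially large error. Eldén and Simoncini attribute the regularization in their method mainly to the preconditioner. Our result shows that the stopping rule cannot compensate for an overestimated rank.

## 6. Examples

The numbers in this section are evaluations of the formulas above, not results of GMRES runs.

**Example 6.1.** With $u=1+\kappa$,

$$
\Lambda(\kappa)=u\log\frac{u^2+1}{u^2-1}+2\arctan u+\log\frac{u-1}{u+1}-\frac\pi2+\log2 .
$$

To leading order, $\kappa N$ steps reduce the residual by $N\Lambda(\kappa)/\log10$ decimal digits.

| $\kappa$ | 1/4 | 1/2 | 1 | 2 | 4 | $\infty$ |
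|---|---|---|---|---|---|---|
| $\Lambda(\kappa)/\log 10$ | 0.266 | 0.396 | 0.547 | 0.693 | 0.809 | 0.983 |

More than half of the attainable digits come in the first $N$ steps. Since $\Lambda$ is strictly concave, the limiting curve has no superlinear phase. ■

**Example 6.2.** Let $\alpha$ equal $1$ on one half of the slab and $\alpha_1$ on the other, and let $\alpha_0$ be the mean. The choice $\alpha_1=2$ of [5] gives $N=23.0$. The choices $\alpha_1=4$ and $\alpha_1=10$ give $N=6.38$ and $N=2.84$. The corresponding values of $e^{-\Lambda_\infty N}$ are about $10^{-22.6}$, $10^{-6.3}$ and $10^{-2.8}$.

These values omit the factor $e^{o(N)}$ and are only indicative. They are consistent with the good results reported in [5] at rank $20$ and noise level $10^{-2}$, and they suggest that stagnation becomes relevant at moderate contrasts. ■

## 7. Conclusions

For the one-dimensional sideways heat equation under (1.2), at large rank and small noise, the GMRES residual is determined to leading exponential order by the relative mismatch $1/N$ in thermal thickness. The curve $\Lambda$ and the stagnation constant $\frac12e^{-\pi/2}$ do not depend on the layers, the time horizon or the solution. Exponentially small residuals force exponentially large errors. The mismatch is removed by taking $\alpha_0=(\int_0^1\alpha^{-1/2})^{-2}$ in place of the mean.

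We have not treated $\ell_0\ge\ell$, ranks or noise levels outside (5.1), or the effect of discretization. The exponent $\Theta$ is sharp for the Krylov space as a whole, while for the GMRES iterates themselves we have proved only the lower bound.
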